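# On the complexity of locating the limit of steepest descent with line search for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steepest descent with Armijo search converges on the squared residual of a consistent system of linear inequalities. We ask how hard it is to find its limit. For exactly computed iterates, we prove that locating the limit within a small fixed fraction of the initial distance to the solution set is EXPTIME-complete, already in one fixed dimension. In that dimension the worst-case deterministic Turing time is $\kappa^{1\pm o(1)}$, up to factors polynomial in the input length, where $\kappa$ is the condition number given by quadratic growth. The lower bounds use no unproved conjecture. The problem is also EXPTIME-hard for exact line searches, if a linear term is allowed in the objective.

## 1 Introduction

Let $A\in\mathbb Q^{m\times n}$ and $b\in\mathbb Q^m$ define a nonempty polyhedron $X^*=\{x\mid Ax\le b\}$, and consider

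$$f(x)=\tfrac12\|(Ax-b)_+\|^2, \tag{1}$$

where $t_+=\max\{t,0\}$ acts componentwise. This function is convex, its set of minimizers is $X^*$, and its gradient is Lipschitz with constant $L=\max\{1,\|A\|^2\}$. Fix rational parameters $\alpha,\theta\in(0,1)$.

**Algorithm 1.** *Steepest descent with Armijo search* [2]

Data: $x^0\in\mathbb Q^n\setminus X^*$, $k=0$.
WHILE $g^k=\nabla f(x^k)\ne0$, take as $\lambda_k$ the first $\lambda$ among $1,\theta,\theta^2,\dots$ such that

$$f(x^k-\lambda g^k)\le f(x^k)-\alpha\lambda\|g^k\|^2, \tag{2}$$

and set $x^{k+1}=x^k-\lambda_kg^k$, $k=k+1$.

If the algorithm stops, we extend the sequence by repeating its last point. By (2), its steps are strong descent steps in the sense of Gonzaga [9]. By Hoffman's theorem [11], the growth hypothesis of [9] holds with exponent 2.

**(H1) Growth condition.** There is $\beta>0$ such that $f(x)\ge\beta\,d(x,X^*)^2$ for all $x$.

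We take the largest such $\beta$ and call $\kappa=L/\beta$ the condition number. Gonzaga's theorem gives a limit $x^\infty$ and bounds its distance from each iterate. It does not say which minimizer $x^\infty$ is.

**Definition 1.** *The limit problem is: given $A$, $b$, $x^0$ and a rational $\varepsilon\in(0,1)$, find a rational point $\hat x$ with*

$$\|\hat x-x^\infty\|\le\varepsilon\,d(x^0,X^*).$$

The binary length of the input is denoted by $\ell$, and time means steps of a deterministic multitape Turing machine. We call the problem EXPTIME-hard if every language decidable in exponential time can be decided in polynomial time from any valid answer to one instance. It is EXPTIME-complete if it can also be solved in time $2^{\mathrm{poly}(\ell)}$.

One can solve the limit problem by performing $O(\kappa\log(\kappa/\varepsilon))$ iterations. A much faster method might be expected, since the minimizer nearest to $x^0$ is computable in polynomial time [14]. We prove that there is none.

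- In one fixed dimension, for all rational $\alpha,\theta\in(0,1)$ and $\varepsilon=(1-\alpha)^2/20$, the limit problem is EXPTIME-complete. It cannot be solved in time $\kappa^{1-\eta}\mathrm{poly}(\ell)$ for any $\eta>0$ (Theorem 2).
- In every fixed dimension it can be solved in time $\kappa^{1+\eta}\mathrm{poly}(\ell)$ for every $\eta>0$ (Theorem 1). Direct simulation gives only a bound quadratic in $\kappa$, because the iterates gain digits at each step.
- For exact line searches on functions (1) plus a linear term, the problem is EXPTIME-hard in a fixed dimension with $\varepsilon=1/2$ (Theorem 3).

The lower bound exploits the fact that (2) tests only the total decrease. One slowly decaying coordinate can pay for about $\kappa$ steps that are too long for the other coordinates. With these steps the other coordinates simulate a Turing machine. When it halts, their gradient vanishes and the search accepts a much longer step, which moves the limit.

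**Remark.** These are worst-case results about exact iterates, and we do not try to make the dimension small. A run rounded to $\mathrm{poly}(\ell)$ digits can be followed in polynomial space, so exactness cannot be dropped unless PSPACE = EXPTIME. We prove no matching upper bound for exact line searches.

**Previous results.** Convergence of steepest descent with Armijo search on smooth convex functions with minimizers is due to Burachik et al. [3] and Kiwiel and Murty [12]. General strong descent steps were treated by Absil, Mahony and Andrews [1] for analytic functions, and by Gonzaga [9] for convex functions with growth.

In machine learning, the choice of limit is called implicit bias. Soudry et al. [18] identify the limiting direction for separable logistic regression by a quadratic program. Suggala, Prasad and Ravikumar [19] show that gradient flow may miss the nearest minimizer. Dauber et al. [5] rule out broad classes of regularizers as descriptions of the chosen point.

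Fearnley and Savani [7] prove that predicting the outcome of Dantzig's simplex rule is PSPACE-complete. Chatziafratis, Roughgarden and Wang [4] encode polynomial space computations in online gradient descent. Both results let the dimension grow, and they exclude polynomial algorithms only if P ≠ PSPACE. Fearnley et al. [6] classify the different problem of finding any approximate stationary point of a nonconvex function.

We borrow two techniques. The simulation of Turing machines by piecewise linear maps in Lemma 4 comes from Siegelmann and Sontag [17] and Koiran, Cosnard and Garzon [13]. The upper bound combines the rounding of Frank and Tardos [8] with a recursion like that of the fast Euclidean algorithm [16].

The following estimates are known. Item (iii) is Gonzaga's length bound for quadratic growth.

**Lemma 1.** *For Algorithm 1 applied to* (1):

(i) $\kappa\le2^{\mathrm{poly}(\ell)}$;

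(ii) $f(x^k)\le\big(1-\alpha\theta(1-\alpha)/\kappa\big)^kf(x^0)$;

(iii) $\|x^k-x^\infty\|\le(2/\alpha)\sqrt{f(x^k)/\beta}$.

*Proof.* Let $P(x)$ be the projection of $x\notin X^*$ onto $X^*$, and let $d=\|x-P(x)\|$. We can write $x-P(x)=A_I^Ty$, where $y\ge0$ and the rows of $A_I$ are independent and active at $P(x)$. Then

$$d^2=y^T(A_Ix-b_I)\le\|y\|\sqrt{2f(x)}.$$

Also $d\ge\sigma_I\|y\|$, where $\sigma_I\ge2^{-\mathrm{poly}(\ell)}$ is the least singular value of $A_I$. Hence $2f(x)\ge\sigma_I^2d^2$, which gives (i).

Convexity gives $f(x)\le\|\nabla f(x)\|d$, so $\|\nabla f(x)\|^2\ge\beta f(x)$. Every $\lambda\le2(1-\alpha)/L$ satisfies (2), so $\lambda_k\ge\theta(1-\alpha)/L$. These two facts imply (ii). Finally, with $f_k=f(x^k)$,

$$\alpha\sqrt{\beta f_k}\,\|x^{k+1}-x^k\|\le f_k-f_{k+1}\le2\sqrt{f_k}\big(\sqrt{f_k}-\sqrt{f_{k+1}}\big).$$

Dividing by $\sqrt{f_k}$ and summing gives (iii). □

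## 2 Analysis of the limit problem

We first bound the time from above. We then construct a convex function whose gradient iteration simulates a Turing machine, and use it for the lower bound.

### 2.1 An upper bound based on (H1)

We use the quasi-linear lattice reduction of Novocin, Stehlé and Villard [15], in the following form. Fix $N$ and $\eta>0$. Given a basis of a full-rank lattice in $\mathbb Z^{N+1}$, with entries of at most $S$ bits and determinant $\Delta$, one can find in time $O(S^{1+\eta})$ a nonzero lattice vector of norm at most $C|\Delta|^{1/(N+1)}$. Here $C$ is an integer depending only on $N$.

The next lemma is the rounding of [8], implemented with this algorithm.

**Lemma 2.** *Fix $N$ and $\eta>0$. Given $Y\in\mathbb Z^N$ with entries of at most $S$ bits and an integer $h\ge1$, one can compute in time $O((S+h)^{1+\eta})$ a vector $\tilde Y\in\mathbb Z^N$ with entries of $O(h)$ bits such that*

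$$\operatorname{sign}q^T\tilde Y=\operatorname{sign}q^TY\qquad\text{for all }q\in\mathbb Z^N,\ \|q\|_1\le2^h.$$

*Proof.* Assume $Y\ne0$, and put $E=\|Y\|_\infty$ and $R=2^{h+1}C$. The vectors

$$\big(R^{N+1}(jY-Ev),\ Ej\big),\qquad j\in\mathbb Z,\ v\in\mathbb Z^N,$$

form a lattice of determinant $(ER^N)^{N+1}$. Reduction gives $(j,v)\ne0$ such that $|j|\le CR^N$ and $Y'=jY-Ev$ satisfies $\|Y'\|_\infty\le2^{-h-1}E$. If $j=0$, this forces $v=0$. So we may assume $j>0$.

For $\|q\|_1\le2^h$ we have $|q^TY'|\le E/2$. Since $jY=Ev+Y'$, the sign of $q^TY$ is that of $q^Tv$ when this integer is nonzero, and that of $q^TY'$ otherwise. Moreover $\|v\|_\infty\le2CR^N$, so $|q^Tv|\le R^{N+1}$.

If $Y_i\in\{0,E,-E\}$, then $Y'_i$ is a multiple of $E$ and must vanish. Thus $Y'$ has smaller support and smaller maximum norm than $Y$. Repeating the construction, we reach zero after $J\le N$ rounds. We obtain $v^1,\dots,v^J$ such that $q^TY$ has the sign of the first nonzero $q^Tv^i$, and vanishes if there is none. Take

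$$\tilde Y=\sum_{i=1}^J(R^{N+1}+1)^{J-i}v^i.$$

The work consists of a bounded number of lattice reductions and arithmetic operations on integers of $O(S+h)$ bits. □

**Lemma 3.** *Fix $n$ and $\eta>0$. If $t$ is a power of two, then $x^t$ can be computed exactly in time $t^{1+\eta}\mathrm{poly}(\ell)$.*

*Proof.* Represent $x$ by an integer vector $Y$ that is a positive multiple of $(x,1)\otimes(x,1)$, so that $N=(n+1)^2$. The sign of a rational polynomial of degree at most two in $x$ is then the sign of an integer linear form in $Y$. A rational affine map of $x$ is represented by an integer matrix acting on $Y$.

An iteration needs only such signs. The signs of the residuals at $x$ determine an affine formula for the gradient. For each trial step, the signs of the residuals at the trial point turn (2) into a quadratic inequality in $x$. We cap the backtracking at an index $j\le\mathrm{poly}(\ell)$ with $\theta^j\le(1-\alpha)/L$, where (2) always holds.

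This defines a procedure for every $Y\in\mathbb Z^N$, whether or not $Y$ represents a point. It makes $\mathrm{poly}(\ell)$ sign queries $q^TY$, does $\mathrm{poly}(\ell)$ other work, and returns an integer matrix $U(Y)$. The next vector is $U(Y)Y$. Choose $B\le\mathrm{poly}(\ell)$ so that always $\|q\|_1\le2^B$ and $\|U(Y)\|_\infty\le2^B$ in operator norm, and so that the initial vector has at most $B$ bits.

Let $\Pi_t(Y)$ be the product of the first $t$ matrices obtained from $Y$. Expressed in terms of $Y$, every query in these $t$ iterations is an integer form of $1$-norm at most $2^{Bt}$. Let $\tilde Y$ be given by Lemma 2 with $h=Bt$. By induction over the queries, $Y$ and $\tilde Y$ receive the same answers, so $\Pi_t(Y)=\Pi_t(\tilde Y)$.

For $t=1$ we run the procedure on $\tilde Y$. For $t>1$ we use the recursion

$$\Pi'=\Pi_{t/2}(\tilde Y),\qquad\Pi_t(Y)=\Pi_{t/2}(\Pi'\tilde Y)\,\Pi'.$$

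A call with parameter $t$ handles integers of $O(Bt)$ bits. The constant is independent of the depth, since each call shortens its argument. With fast multiplication, the total time is

$$t\,\mathrm{poly}(\ell)+\sum_{i=0}^{\log_2t}2^i\,O\big((Bt/2^i)^{1+\eta}\big)\le t^{1+\eta}\mathrm{poly}(\ell).$$

Applying $\Pi_t$ to the initial vector gives a representation of $x^t$. □

**Theorem 1.** *The limit problem can be solved in time $2^{\mathrm{poly}(\ell)}$. For fixed $n$ and $\eta>0$ it can be solved in time $\kappa^{1+\eta}\mathrm{poly}(\ell)$, without knowledge of $\kappa$.*

*Proof.* Let $\bar\kappa$ be the bound in Lemma 1(i). Compute $x^t$ for $t=1,2,4,\dots$ until

$$f(x^t)\le\alpha^2\varepsilon^2f(x^0)/(8\bar\kappa).$$

By Lemma 1(ii), this happens with $t\le\kappa\,\mathrm{poly}(\ell)$. Since $f(x^0)\le L\,d(x^0,X^*)^2/2$, Lemma 1(iii) gives $\|x^t-x^\infty\|\le\varepsilon\,d(x^0,X^*)/2$. Rounding $x^t$ to $\mathrm{poly}(\ell)$ digits produces $\hat x$.

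For fixed $n$ we compute $x^t$ by Lemma 3. For arbitrary $n$, direct iteration uses integers of $O(Bt)$ bits and takes time polynomial in $\ell$ and $t$. □

### 2.2 A convex function that simulates a machine

By a machine we mean a deterministic multitape Turing machine with two halting states, accept and reject.

**Lemma 4.** *For each machine there is a rational $D\times D$ matrix $M$, whose first two columns vanish, with the following property. From a word of length $r$ one can compute in polynomial time a rational vector $u^0$ of $O(r)$ bits such that the sequence*

$$u^{j+1}=(Mu^j)_+$$

*is bounded independently of the word. If the machine never halts, the first two coordinates of $u^j$, called flags, are always zero. If it halts after $t$ steps, the flags vanish for $j\le3t$, and at $j=3t+1$ they are $(1,0)$ on acceptance and $(0,1)$ on rejection.*

*Proof.* Number the symbols $0,\dots,\Gamma-1$, with $0$ the blank. Cut each tape just left of its head. Encode each half $a_1a_2\dots$, read away from the cut, by

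$$\sum_i2a_i(2\Gamma)^{-i}\in\Big[\frac{2a_1}{2\Gamma},\frac{2a_1+1}{2\Gamma}\Big].$$

Encode the state by a coordinate unit vector. A configuration is now a point $\xi$ in a unit cube.

The state and the first symbols of all half tapes place $\xi$ in one of finitely many disjoint closed boxes $B_\pi$. Inserting or removing a known first symbol is an affine operation. So on the configurations in $B_\pi$, one step of the machine is a rational affine map $F_\pi$, which we take to be the identity in halting states.

Let $d_\pi(\xi)$ be the $1$-norm distance to $B_\pi$. It is a sum of positive parts of affine functions. For a large integer $C_1$, the successor of every configuration is

$$\sum_\pi\big(F_\pi(\xi)-C_1d_\pi(\xi)\mathbf 1\big)_+, \tag{3}$$

because only the term of its own box survives.

Use three groups of coordinates. The first holds $(1,\xi)$. The second holds $(1,\xi)$ and the positive parts occurring in the $d_\pi$. The third holds $1$ and the terms of (3). In cyclic order, each group is the positive part of a linear function of the preceding group. Add two flags that copy the indicators of the halting states from the first group and are read by no coordinate. This defines $M$.

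Start with the initial configuration in the first group and zeros elsewhere. The first group then holds the configuration of time $t$ when $j=3t$, and is zero when $3\nmid j$. The assertions follow. □

Call a finite sum of terms $\omega(a^Tx-b)_+^2$, with rational data and $\omega>0$, a *hinge sum*. It can be written in the form (1) with at most four rows per term, since $2\omega$ is a sum of four rational squares.

**Construction.** The variables are $y=(s,w)$, with a clock $s\in\mathbb R^9$ and registers $w=(w_1,w_2,w_3,w_4)\in(\mathbb R^D)^4$. Clock indices are taken modulo 9. We write $h_1,h_2$ for the first two coordinates of $w_1$.

Fix an integer $\gamma\ge2\|M\|$ and put $Hw=2Mw_1+(2\gamma-1)w_4$. Define symmetric positive semidefinite matrices by

$$\begin{aligned}
w^TQ_1w&=\gamma\|w\|^2-2(w_2-w_3+w_4)^TMw_1,\\
w^TQ_2w&=\|Hw\|^2,\\
w^TQ_4w&=\|w_1\|^2+\|w_3\|^2+\|w_4\|^2,\\
w^TQ_6w&=\|w_1-w_2\|^2,
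\end{aligned}$$

and $Q_3=Q_5=Q_7=Q_9=0$. For $i\ne8$, write

$$\tfrac12w^TQ_iw=\sum_j\omega_{ij}(a_{ij}^Tw)^2,\qquad\omega_{ij}>0,\quad\sum_j\omega_{ij}=1,$$

with rational data. To do so, diagonalize the form over $\mathbb Q$, enlarge the vectors until the weights sum to less than one, and give the remaining weight to the zero vector.

With $\chi_i=s_i-s_{i+1}-\frac12$, define the gates

$$\phi_i(y)=\sum_j\frac{\omega_{ij}}2\Big[(\chi_i+a_{ij}^Tw)_+^2+(\chi_i-a_{ij}^Tw)_+^2\Big],\qquad i\ne8.$$

Choose $\rho\in(0,\frac12]$ so that all $|a_{ij}^Tw|\le\frac14$ when $\|w\|\le\rho$. In a neighborhood of a point with $\|w\|\le\rho$,

$$\phi_i=\begin{cases}0&\text{if }\chi_i\le-\frac12\text{ at that point},\\[2pt] \chi_i^2+\frac12w^TQ_iw&\text{if }\chi_i=\frac12\text{ at that point}.\end{cases} \tag{4}$$

For a rational $\delta\in(0,\frac14]$, define the halting test

$$\phi_8(y)=\frac1{2\delta^2}\big(s_8-s_9-1+\delta^2-\delta h_1-\delta h_2\big)_+^2,$$

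and set

$$\phi(y)=\sum_{i=1}^9\phi_i(y)+\tfrac12\|(-w_2)_+\|^2+\tfrac12\|(-w_3)_+\|^2.$$

This is a hinge sum with $\phi(0)=0$, and it does not depend on the word. Consider the iteration with unit steps

$$y^0=\big(e_1,(\delta u^0,0,0,0)\big),\qquad y^{k+1}=y^k-\nabla\phi(y^k). \tag{5}$$

Put $K=27t+7$ if the machine halts after $t$ steps, and $K=\infty$ if it never halts.

**Lemma 5.** *If $\delta$ is small enough, depending only on the machine, then:*

(i) *$s^k=e_{k+1}$ and $\|w^k\|\le\rho$ for $k\le K$;*

(ii) *$\nabla\phi(y^k)^T\nabla\phi(y^{k+1})=-1$ for $k+1<K$;*

(iii) *$h_1=h_2=0$ whenever $s^k=e_8$ and $k<K$;*

(iv) *if $K<\infty$, then $\phi(y^K)=0$ and $w^K=w^{K-1}$, with $(h_1,h_2)=(\delta,0)$ on acceptance and $(0,\delta)$ on rejection.*

*Proof.* Say that $y$ is in phase $i$ if $s=e_i$ and $\|w\|\le\rho$. Then $\chi_i=\frac12$ and all other $\chi_j\le-\frac12$. If $i\ne8$, the argument of the halting test is at most $-1+\delta^2+2\delta\rho<0$. By (4), the step takes $s$ to $e_{i+1}$ and $w$ to

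$$w-Q_iw+\big(0,(-w_2)_+,(-w_3)_+,0\big). \tag{6}$$

Suppose that at $k=9j$ we have $s=e_1$ and $w=(u,0,0,0)$, where $u$ equals $\delta u^j$ outside the flags and has flags $(0,0)$ or $(\delta,\delta)$. Put $\zeta=Mu=\delta Mu^j$, so that $\zeta_+=\delta u^{j+1}$. Formula (6) gives:

| After phase | Registers |
|---|---|
| 1 | $((1-\gamma)u,\ \zeta,\ -\zeta,\ \zeta)$ |
| 2 and 3 | $((1-\gamma)u,\ \zeta_+,\ (-\zeta)_+,\ \zeta)-H^T\zeta$ |
| 4 and 5 | $(0,\ \zeta_+,\ 0,\ 0)$ |
| 6 and 7 | $(\delta u^{j+1},\ 0,\ 0,\ 0)$ |

Here we used that $Hw=\zeta$ after phase 1, and that the second and third blocks of $H^T\zeta$ vanish.

In phase 8 only the halting test can be nonzero. If the flags are zero, its argument is $\delta^2$. The step then takes $s$ to $e_9$ and both flags to $\delta$. Phase 9 leaves $w$ unchanged, and the next cycle starts in the assumed form.

If one flag is $\delta$ and the other is zero, the argument of the test is zero and $\phi=0$. By Lemma 4 this first occurs for $j=3t$, that is, at $k=9j+7=K$.

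All the register values above have norm at most a fixed multiple of $\delta$. For small $\delta$ this is at most $\rho$, which justifies inductively each use of (4). We have proved (i), (iii) and (iv).

For (ii), the clock contributes $(e_i-e_{i+1})^T(e_{i+1}-e_{i+2})=-1$. The registers do not move in phases 3, 5, 7 and 9, so only the pair of phases 1, 2 needs checking. Their displacements are

$$\Delta_1=(-\gamma u,\zeta,-\zeta,\zeta),\qquad\Delta_2=-H^T\zeta+(0,(-\zeta)_+,\zeta_+,0).$$

Since $H\Delta_1=-\zeta$,

$$\Delta_1^T\Delta_2=\|\zeta\|^2-\|(-\zeta)_+\|^2-\|\zeta_+\|^2=0.\qquad\square$$

Property (ii) will be needed only for exact line searches.

### 2.3 The lower bound

The time hierarchy theorem [10] provides a language decidable in time $O(2^r)$, but not in time $O(2^r/r^2)$, on words of length $r$. Padding provides an EXPTIME-complete language decidable in time $O(2^r)$. Let $\mathcal L$ be their disjoint union. It is decidable in time $O(2^r)$ and has both hardness properties.

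Apply Section 2.2 to a machine that halts within $C_02^r$ steps on words of $\mathcal L$ and runs forever on other words. Let $C\ge1$ bound $\phi$ and $\|\nabla\phi\|^2$ on the ball $\|y\|\le2$, which contains the sequence (5). Put $\sigma=1-\alpha$ and choose positive integers $G,W$ with

$$\sigma G^2\ge2^{11}C,\qquad W(1-\theta)^2\ge C+2G^2.$$

Define

$$\psi(y)=\phi(y)+W\sum_{i=1}^9(s_i-1)_+^2.$$

We call the added terms walls. They vanish, with their gradients, along (5).

Given a word of length $r$, let $\Lambda$ be the least even power of $1/\theta$ that is at least $8(27C_02^r+7)$. The instance has variables $x=(y,v,z)$, with $v,z\in\mathbb R$, and is

$$f(x)=\Lambda\psi(y)+\frac\sigma2v_+^2+z_+^2,\qquad x^0=\Big(y^0,\ \frac{G\Lambda}\sigma,\ \frac{\sigma G\Lambda}4\Big). \tag{7}$$

Since $\sqrt\Lambda$ is rational and $f(0)=0$, this function has the form (1). The instance is computable in time $\mathrm{poly}(r)$ and has length $O(r)$. Its numbers of variables and rows are bounded independently of $r$, $\alpha$ and $\theta$.

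**Lemma 6.** *Algorithm 1 on* (7) *takes $\lambda_k=1/\Lambda$ whenever $k<K$ and $k\le2\Lambda$. If $K\le2\Lambda$, it takes $\lambda_K=1$.*

*Proof.* Let $k\le\min\{K,2\Lambda\}$ and assume that all earlier step lengths were $1/\Lambda$. Then $y^k$ is given by (5), and

$$v^k=(1-\sigma/\Lambda)^kv^0,\qquad z^k=(1-2/\Lambda)^kz^0.$$

The last two gradient components, $g_v=\sigma v^k$ and $g_z=2z^k$, satisfy

$$G\Lambda/16\le g_v\le G\Lambda,\qquad0<g_z\le\sigma g_v/2.$$

In particular, $\|g^k\|^2\le\Lambda^2(C+2G^2)$.

A step of length $\lambda\le1$ decreases the $v$ term by at least $\lambda(1-\sigma/2)g_v^2$ and does not increase the $z$ term. These two terms therefore exceed their share of the decrease required in (2) by at least

$$\lambda(1-\sigma/2)g_v^2-\alpha\lambda(g_v^2+g_z^2)\ge\frac\sigma4\lambda g_v^2. \tag{8}$$

If $k=K$, then $\nabla\psi(y^k)=0$, and (8) shows that $\lambda=1$ is accepted.

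Now let $k<K$. Every trial length greater than $1/\Lambda$ has the form $\lambda=\tau/\Lambda$ with $\tau\ge1/\theta$. At the trial point one clock coordinate equals $\tau$, so the walls contribute at least

$$\Lambda W(\tau-1)^2\ge\Lambda W(1-\theta)^2\tau\ge\lambda\|g^k\|^2.$$

The remaining part of $f$ is convex and has the same value and gradient as $f$ at $x^k$. At the trial point it is thus at least $f(x^k)-\lambda\|g^k\|^2$. Hence $f$ does not decrease, and the trial is rejected.

For $\lambda=1/\Lambda$, the term $\Lambda\psi$ increases by at most $\Lambda C$. Its share of the required decrease is also at most $\Lambda C$. The surplus (8) is at least $\Lambda\sigma G^2/2^{10}\ge2\Lambda C$, so this trial is accepted. □

**Theorem 2.** *There are integers $n_0,m_0$ such that the following holds for all rational $\alpha,\theta\in(0,1)$. The limit problem for Algorithm 1, restricted to $n=n_0$, $m\le m_0$ and $\varepsilon=(1-\alpha)^2/20$,*

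(i) *is EXPTIME-complete;*

(ii) *cannot be solved in time $\kappa^{1-\eta}\mathrm{poly}(\ell)$ for any $\eta>0$, nor in time $2^{o(\ell)}$.*

*Proof.* Consider (7). If the word belongs to $\mathcal L$, then $K\le\Lambda/8$. By Lemma 6,

$$z^{K+1}=-z^K=-(1-2/\Lambda)^Kz^0\le-\tfrac34z^0.$$

A negative $z$ never moves, so $z^\infty\le-\frac34z^0$.

If the word does not belong to $\mathcal L$, then $K=\infty$. At $k=\lceil\Lambda\rceil$, Lemma 6 gives $0<z^k\le e^{-2}z^0<\frac14z^0$. Every later update is $z\mapsto z-2\lambda z_+$ with $\lambda\le1$, which does not increase $|z|$. Hence $z^\infty\ge-\frac14z^0$.

We have $0\in X^*$, $\|y^0\|\le2\le v^0/8$ and $z^0=\sigma^2v^0/4$. Therefore

$$\varepsilon\,d(x^0,X^*)\le\frac{\sigma^2}{20}\|x^0\|\le\frac{1.1\,\sigma^2v^0}{20}<\frac{z^0}4.$$

Comparing the last coordinate of any valid answer with $-z^0/2$ decides membership in $\mathcal L$. Together with Theorem 1, this proves (i).

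The fixed function $\psi$ has a growth constant $\beta_\psi>0$. The three terms in (7) involve separate variables, so $\beta\ge\min\{\beta_\psi,\sigma/2\}$. Also $L=O(\Lambda)$. Thus $\kappa=O(2^r)$, while $\ell=O(r)$. Either running time in (ii) would decide $\mathcal L$ in time $O(2^r/r^2)$, contrary to its choice. □

## 3 Steepest descent with exact line searches

The Cauchy algorithm chooses $\lambda_k$ to minimize $\lambda\mapsto f(x^k-\lambda g^k)$. We apply it to

$$f(x)=c^Tx+\tfrac12\|(Ax-b)_+\|^2, \tag{9}$$

the quadratic penalty function of a linear program with rational data. Definition 1 applies, with $X^*$ the set of minimizers of (9).

An exact step ends where the new gradient is orthogonal to the old one. By Lemma 5(ii), we can make the unit steps of the machine exact by adding a linear function of new variables whose gradient has norm one.

**Theorem 3.** *In some fixed dimension, the limit problem for the Cauchy algorithm on functions* (9)*, with $\varepsilon=1/2$, is EXPTIME-hard and cannot be solved in time $2^{o(\ell)}$. This holds even for instances on which every line search has a unique solution and the algorithm reaches a minimizer in finitely many iterations.*

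*Proof.* Run a machine deciding $\mathcal L$ alongside a binary counter of $r+O(1)$ digits, and postpone the answer until the counter overflows. The halting time then depends only on $r$, is $O(2^r)$, and is computable in time $\mathrm{poly}(r)$. Apply Section 2.2 to this machine. The number $K$ is now known in advance. Put

$$R=\Big\lceil\frac{16(K+1)}\delta\Big\rceil,\qquad\mu=\frac{2R}{R^2+1},\qquad\nu=\frac{R^2-1}{R^2+1}.$$

Then $\mu^2+\nu^2=1$ and $\delta/\mu\ge8(K+1)$. For $x=(y,v_1,v_2,z_1,z_2)$, define

$$\begin{aligned}
f(x)={}&\phi(y)+\nu v_1+\tfrac12(-v_1)_+^2+\mu v_2+\tfrac12(-v_2)_+^2\\
&+\frac1{2\delta}\sum_{i=1}^2\big(z_i+\mu(s_8-1+h_i)\big)_+^2.
\end{aligned} \tag{10}$$

Consider the points

$$x^k=\big(y^k,\ (K-1-k)\nu,\ (K-1-k)\mu+\delta/\mu,\ 0,\ 0\big),\qquad0\le k\le K,$$

and write $g^k=\nabla f(x^k)$. The instance $(f,x^0)$ has length $O(r)$ and is computable in time $\mathrm{poly}(r)$. We claim that these points are its Cauchy iterates.

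For $k<K$, Lemma 5(i) and (iii) show that the last sum in (10) vanishes. Hence

$$g^k=(\nabla\phi(y^k),\nu,\mu,0,0),\qquad x^{k+1}=x^k-g^k.$$

For $k+1<K$, Lemma 5(ii) gives $(g^k)^Tg^{k+1}=-1+\nu^2+\mu^2=0$.

Assume that the machine accepts; the other case follows by exchanging $(h_1,z_1)$ with $(h_2,z_2)$. Index unit vectors by the names of their coordinates. Since $v_1^K=-\nu$, Lemma 5(iv) gives

$$\begin{aligned}
g^{K-1}&=e_{s_7}-e_{s_8}+\nu e_{v_1}+\mu e_{v_2},\\
g^K&=\mu(e_{v_2}+e_{z_1})+\mu^2(e_{s_8}+e_{h_1}).
\end{aligned}$$

These vectors are orthogonal too. By convexity, $\lambda=1$ solves the line search for every $k<K$.

The solution is unique because some term is strictly convex along the line near $\lambda=1$. For $k+1<K$, it is the gate or halting test of the next phase. For $k+1=K$, it is $\frac12(-v_1)_+^2$. This proves the claim.

At the point $x^K-(\delta/\mu^2)g^K$ we have

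$$s=(1-\delta)e_8,\quad h_1=h_2=0,\quad v_1=-\nu,\quad v_2=-\mu,\quad(z_1,z_2)=(-\delta/\mu,0).$$

The other register coordinates are unchanged. The gates vanish by (4), the halting test has argument $\delta^2-\delta<0$, and $w_2=w_3=0$. So $\phi=0$. The last sum in (10) also vanishes, and $v_1,v_2$ minimize their terms.

This point therefore minimizes $f$. It is the only minimizer on the line, since every minimizer has $v_2=-\mu$. The algorithm stops there. On rejection it stops instead with $(z_1,z_2)=(0,-\delta/\mu)$.

Finally, $(0,-\nu,-\mu,0,0)\in X^*$, so

$$d(x^0,X^*)\le2+2K+\frac\delta\mu\le\frac{5\delta}{4\mu}.$$

The permitted error is at most $5\delta/(8\mu)$. This is less than $\delta/(\sqrt2\mu)$, the distance from either possible limit to the hyperplane $z_1=z_2$. The sign of $\hat z_1-\hat z_2$ thus decides $\mathcal L$, and both assertions follow. □

## 4 Examples

The following cases show what the hardness depends on and what it excludes.

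• *Linear equations.* Suppose that $Ax\le b$ consists of equations, each written as two inequalities. All gradients lie in the row space of $A$, so $x^\infty$ is the projection of $x^0$ onto $X^*$. It is computable in polynomial time for every $\kappa$. Allowing inequalities makes the same question EXPTIME-complete.

• *Regularization.* One may try to describe $x^\infty$ as the minimizer over $X^*$ of a secondary objective, possibly depending on $A$, $b$ and $x^0$. Suppose that a solution of this secondary problem is computable in polynomial time. By Theorem 2, on infinitely many instances it differs from $x^\infty$ by more than $(1-\alpha)^2d(x^0,X^*)/20$. Unless PSPACE = EXPTIME, the same holds for every selection rule computable in polynomial space. This includes exhaustive minimization of an efficiently computable nonconvex regularizer over a grid of points with polynomially many digits.

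• *A single function.* For a fixed function (1), $\kappa$ is constant and Theorem 1 solves the limit problem in polynomial time. The Cauchy algorithm on (9) behaves differently. In (10), fix rational $\mu,\nu>0$ with $\mu^2+\nu^2=1$ and $\mu^2<\delta$. The trajectory computed in Theorem 3 remains valid, but $f$ no longer depends on the word. For this one convex piecewise quadratic function, deciding from $x^0$ whether the algorithm stops with $z_1<0$ is EXPTIME-hard.
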